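# Fewer Negatives for More Positives: Optimal Negative Sampling for SetRank under Dependent Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems often learn from implicit feedback by comparing each positive item with a sample of unobserved items. SetRank does this with a setwise loss, and it samples more negatives for users with more positives. However, the loss rests on an independence assumption, and the sample size is treated as a matter of cost. In this paper, we ask which sampling rule ranks best when clicks are arbitrarily dependent. We show that the sampling rate must be *inversely* proportional to the number $J$ of positives. Specifically, sampling each unobserved item with probability about $\sqrt2/J$ guarantees a fraction $1/\sqrt2$ of the optimal precision, for every feedback distribution and every cutoff. No other choice of rates or loss weights depending on $J$ does better. Using all negatives, or following the original rule, guarantees no positive fraction. When $J$ is fixed, we determine the exact worst case of the top recommendation under the full loss. Finally, for fixed $J\ge3$ and click probabilities at most $p$, the worst-case regret has order $p^3$ at every rate except $2/J$, where it has order $p^4$.

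## Introduction

Implicit feedback records a basket of positive items, such as clicks or purchases, and leaves the other items unobserved. SetRank (Wang et al. 2020) learns from such data by asking each positive item to beat the set of unobserved items. The same loss appears as the decoupled softmax in extreme multi-label classification (Gupta et al. 2024) and, averaged over the positives, as SINCERE in contrastive learning (Feeney and Hughes 2023). Its appeal is that it never pushes a positive item down. The ordinary softmax can push positives down, but it is consistent for precision under any label distribution (Menon et al. 2019). We know of no comparable guarantee for the setwise loss.

As for the loss itself, existing analyses rely on independence. Wang et al. assume that a user's setwise comparisons are independent, and they study an excess log-likelihood. Feeney and Hughes identify the minimizer as a density ratio when positives and negatives are drawn independently. Nakada and Cai (2026), following Ma and Collins (2018), do so for negatives drawn independently of the positives. In implicit feedback, however, items are bought together and the negatives are the complement of the basket. Such dependence makes pairwise losses inconsistent (Duchi, Mackey, and Jordan 2010; Gao and Zhou 2011).

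As for negative sampling, it is usually analyzed as a biased approximation of a full loss (Rawat et al. 2021; Pu, Lian, and Chen 2026). Wu, Wu, and Huang (2022) argue semi-quantitatively that label noise can make a moderate number of negatives preferable. These analyses do not address how the sample should depend on the number of positives.

In this paper, we answer that question for SetRank. We measure the worst-case fraction of the optimal precision attained by the risk minimizer. This criterion is the *distortion* of social choice (Procaccia and Rosenschein 2006), applied to preference learning by Gölz, Haghtalab, and Yang (2025). Struminsky, Lacoste-Julien, and Osokin (2018) also quantify the error of inconsistent surrogates, for a quadratic loss. Our contributions are as follows:

- We give a sampling rule that attains the fraction $1/\sqrt2$ at all cutoffs, with no distributional assumption. The bound extends to approximate minimizers and does not depend on the catalog size.
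- We prove that $1/\sqrt2$ is optimal, even with random rates and size-dependent loss weights. A deterministic, unweighted rule has a positive guarantee if and only if its rate is $\Theta(1/J)$.
- For a fixed basket size, we prove that the full loss has the sharp guarantee $1/2$. We also find the leading term of the worst-case regret for sparse clicks at every sampling rate.

## Setwise Ranking without Independence

### Problem Formulation

Fix a user and a catalog of $M$ items. The user's basket $P$ is a random nonempty proper subset of the catalog, with an **arbitrary** law. Let $O$ be its complement, and let $\pi_l=\Pr(l\in P)$. For a vector $v$ and a set $A$, write $v(A)=\sum_{l\in A}v_l$.

A score vector $s\in\mathbb R^M$ recommends a set $S$ of $k$ highest-scoring items, with ties broken arbitrarily. Its expected precision and the optimal precision are

$$\mathrm{Prec}_k=\pi(S)/k,\qquad \mathrm{OPT}_k=\max_{|S'|=k}\pi(S')/k .$$

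We call $\lambda_l=e^{s_l}$ the *weight* of item $l$. It is $\phi(X_{il})$ in the notation of Wang et al.

### Sampled Optimization Criterion

Let $\tilde O$ contain each item of $O$ independently with probability $q\in(0,1]$. The sampled SetRank loss is

$$\ell_q(s;P)=\mathbb E_{\tilde O}\sum_{j\in P}-\log\frac{\lambda_j}{\lambda_j+\lambda(\tilde O)}. \tag{1}$$

It is convex in $s$, and $q=1$ gives the full loss.

A *schedule* $(q_J)_{J\ge1}$ uses the rate $q_J$ when $|P|=J$. A *generalized schedule* uses the loss $\int\ell_q\,d\omega_J(q)$, where $\omega_J$ is a nonzero finite measure on $(0,1]$. This allows both random rates and loss weights. In either case, let $R(s)$ be the expected loss and $\mathcal E(s)=R(s)-\inf R$ the excess risk. The *worst-case ratio* is

$$\rho=\inf\ \mathrm{Prec}_k/\mathrm{OPT}_k,$$

taken over all catalogs, laws, cutoffs, minimizers of $R$ on $\mathbb R^M$, and their top-$k$ sets.

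Each term of (1) describes a *contest* among the items of $\{j\}\cup\tilde O$, whose winner is drawn in proportion to weight. Let $w_l(P)$ be the expected number of contests won by item $l$, and let $\hat\pi_l=\mathbb E\,w_l(P)$. Then

$$\partial\ell_q/\partial s_l=w_l(P)-\mathbf 1\{l\in P\},\qquad \textstyle\sum_l w_l(P)=|P|. \tag{2}$$

Hence, for a schedule, $s$ is a minimizer exactly when $\hat\pi=\pi$. We will often use *monotonicity*: raising $\lambda_l$ weakly raises $w_l$ and weakly lowers every other coordinate of $w$.

Note that we do not use the exponential-race interpretation in Theorem 1 of Wang et al., which does not hold for $J\ge2$. With two positives, one unobserved item and equal scores, their product is $1/4$, whereas the race probability is $1/3$.

### Implementation

The schedule we propose is

$$q_J=\min\Big\{1,\ \frac{\sqrt2}{J+1/4}\Big\}. \tag{3}$$

Only the sampler changes, so (3) applies to both MF-SetRank and Deep-SetRank. No importance correction is made. With $K=M-J$ unobserved items and rank $r$, the matrix factorization gradient costs $O((J+K/J)r)$ per user in expectation. This exceeds the cost of the original sample of $\tau J$ negatives when $J\ll\sqrt K$.

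### Theoretical Analysis

Our main guarantee holds for every score vector.

**Theorem 1.** *Under schedule (3), for every law of $P$, every $s$ and every $k$,*

$$\sqrt{\mathrm{Prec}_k}\ \ge\ 2^{-1/4}\sqrt{\mathrm{OPT}_k}-2\sqrt{\mathcal E(s)/k}.$$

*In particular, $\rho\ge1/\sqrt2$.*

By Minkowski's inequality, the bound persists when all three quantities are averaged over users. Errors due to estimation, low rank, regularization or a bounded link $\phi$ enter only through $\mathcal E$.

The factor $1/\sqrt2$ also holds for DCG, which is a nonnegative combination of precisions. Dividing each basket's loss by $|P|$, or by its ideal DCG, amounts to changing the law of $P$. These standard normalizations (Ravikumar, Tewari, and Yang 2011; Menon et al. 2019) therefore give the same factor for recall and NDCG.

Next, we show that the constant cannot be improved.

**Theorem 2.** *Every generalized schedule has $\rho\le1/\sqrt2$, even for $k=1$. Every schedule satisfies*

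$$\rho\le\min\Big\{\frac1{\limsup_J Jq_J},\ \frac{\liminf_J Jq_J}{2}\Big\},$$

*and it has $\rho>0$ if and only if $q_J=\Theta(1/J)$. Moreover, $\rho=0$ for the full loss, with or without division by $|P|$, and for uniform sampling of $\min\{\tau|P|,|O|\}$ negatives with any fixed integer $\tau\ge1$.*

These examples mix baskets of different sizes. The analysis of Wang et al. fixes the size, and in that setting the full loss does have a guarantee.

**Theorem 3.** *Suppose $|P|=J$ almost surely and $q=1$. Every minimizer has $\mathrm{Prec}_k\ge\mathrm{OPT}_k/2$ for all $k$. If $x=\mathrm{Prec}_1<1/2$, then*

$$\mathrm{OPT}_1\le\Psi(x):=\min\Big\{x+\frac{x^3}{1-2x},\ \frac{x}{1-x}\Big\}.$$

*For every $x\in(0,1/2)$, the point $(x,\Psi(x))$ is a limit of attained pairs $(\mathrm{Prec}_1,\mathrm{OPT}_1)$ as $J\to\infty$. In particular, the factor $1/2$ is sharp.*

Sampling helps even when the size is fixed. Let $\Delta_{J,q}(p)$ be the supremum of $\mathrm{OPT}_k-\mathrm{Prec}_k$ over catalogs, cutoffs, minimizers at rate $q$, and laws with $|P|=J$ and $\max_l\pi_l\le p$.

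**Theorem 4.** *Fix $J\ge2$ and $q\in(0,1]$. As $p\to0$,*

$$\Delta_{J,q}(p)=\Big(1-\frac1J\Big)\Big|1-\frac2{qJ}\Big|\,p^3+O(p^4),$$

$$\Delta_{J,2/J}(p)=\frac12\Big(1-\frac1J\Big)\Big(1-\frac2J\Big)p^4+O(p^5).$$

The proof explains the cancellation. Above the rate $2/J$, the loss favors items whose basket companions have high scores. Below that rate, it favors items whose companions have low scores. Table 1 summarizes the results, and all proofs are in the Appendix.

**Table 1.** Worst-case behavior of four sampling rules.

| Negatives | Ratio $\rho$, arbitrary baskets | Regret, fixed $J\ge3$ |
|---|---|---|
| All | $0$ | $\Theta(p^3)$ |
| $\tau J$ items | $0$ | not analyzed |
| Rate $\min\{1,2/J\}$ | in $(0,1/2]$ | $\Theta(p^4)$, best of all rates |
| Rate (3) | $1/\sqrt2$, optimal | $\Theta(p^3)$ |

## Conclusion

In this paper, we determined how SetRank should sample negatives under arbitrarily dependent feedback. A rate of about $\sqrt2/J$ gives the optimal worst-case ratio $1/\sqrt2$. For sparse baskets of a fixed size, the rate $2/J$ removes the leading bias. Both rules improve on using all negatives in the worst case. The guarantees concern independent, score-blind sampling, and the worst-case examples use unrestricted scores. We have run no experiments, and we leave hard-negative mining and guarantees for samples of a fixed size open.

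## Appendix

### Proof of Theorem 1

We first bound the distance from $\hat\pi$ to $\pi$ using one step of iterative scaling (Darroch and Ratcliff 1972).

**Lemma 1.** *For every schedule and every $s$, we have $\sum_l(\sqrt{\pi_l}-\sqrt{\hat\pi_l})^2\le\mathcal E(s)$.*

*Proof.* Replace $s$ by $s+h$. If the contest of $j$ has winner distribution $\sigma$, its loss changes by

$$-h_j+\log\textstyle\sum_l\sigma_le^{h_l}\le-h_j+\sum_l\sigma_l(e^{h_l}-1).$$

Thus $\mathcal E(s)\ge\sum_l[\pi_lh_l-\hat\pi_l(e^{h_l}-1)]$. Every $\hat\pi_l$ is positive. Take $h_l=\log(\pi_l/\hat\pi_l)$, as a limit if $\pi_l=0$. The claim follows from $\pi_l\log(\pi_l/\hat\pi_l)\ge2\pi_l-2\sqrt{\pi_l\hat\pi_l}$. ∎

The key lemma says that, in every basket, the top $k$ items win nearly as many contests as any other $k$ items.

**Lemma 2.** *Fix a basket of size $J$, a rate $q$ and a constant $c>1$ such that*

- (i) $q(2J+c-1)\le2c$;
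- (ii) $q(cJ+1)\ge2$;
- (iii) $(1+c)(1-e^{-qm})-qm\le(c-1)qJ$ *for* $m=1,\dots,J-1$.

*Then $w(S')\le c\,w(S)$ for any weights, any top-$k$ set $S$ and any $k$-set $S'$.*

*Proof.* Pair the items $a\in S\setminus S'$ with the items $b\in S'\setminus S$. Match positive with positive, and unobserved with unobserved, for as long as possible. Each such pair has $w_b\le w_a$, since raising $\lambda_b$ to $\lambda_a$ makes the two items symmetric.

Let $A\subseteq S$ and $B\subseteq S'$ be the remaining items, with $|A|=|B|=m$. We may assume $m\ge1$. One of these sets lies in $P$ and the other in $O$. It suffices to prove

$$w(B)-w(A)\le(c-1)\,w(S). \tag{4}$$

**Case 1: $A\subseteq P$ and $B\subseteq O$.** We show that $w_b\le cw_a$ for all $a\in A$ and $b\in B$, which gives (4). By monotonicity and scaling, assume $\lambda_a=\lambda_b=1$. Let $Y$ be the sampled weight of $O\setminus\{b\}$, and let $G_i=\mathbb E[1/(i+Y)]$. Then

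$$w_a=(1-q)G_1+qG_2,\qquad w_b\le qG_2+q(J-1)G_1 .$$

Since $G_2\ge G_1/2$, condition (i) gives

$$cw_a-w_b\ge G_1\big[c-q(J+\tfrac{c-1}2)\big]\ge0.$$

**Case 2: $A\subseteq O$ and $B\subseteq P$.** Scale the weights so that they are at least $1$ on $S$ and at most $1$ elsewhere. Let $H=S\cap P$ and $h=|H|\le J-m$. For (4), it suffices to show

$$c\,w(A)+(c-1)w(H)-w(B)\ge0. \tag{5}$$

Let $U\sim\mathrm{Bin}(m,q)$ count the sampled items of $A$, and let $U'\ge U$ be their weight. Let $Y$ be the sampled weight of $O\setminus A$, which is independent of $U$. Given the sample, the contests contribute to (5) as follows.

- Each $j\in H$ contributes $\dfrac{cU'+(c-1)\lambda_j}{\lambda_j+U'+Y}\ge\dfrac{c-1}{1+Y}$.
- Each $j\in B$ contributes at least $\dfrac{cU-1}{1+U+Y}$.
- Each other $j\in P$ contributes at least $\dfrac{cU}{1+U+Y}$.

The total is at least

$$\frac{c(J-h)U-m}{1+U+Y}+\frac{(c-1)h}{1+Y}\ \ge\ \frac1{1+Y}\Big[\frac{c(J-h)U-m}{1+U}+(c-1)h\Big].$$

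Indeed, equality holds when $U=0$. When $U\ge1$, the first numerator is positive and $1+U+Y\le(1+U)(1+Y)$.

By independence, it remains to show that

$$\Gamma(h):=\mathbb E\,\frac{c(J-h)U-m}{1+U}+(c-1)h\ge0\quad\text{for }0\le h\le J-m.$$

Since $\Gamma$ is affine, we check the two endpoints.

For $h=0$, let $g_i=\mathbb E[1/(i+\mathrm{Bin}(m-1,q))]$. Then

$$\mathbb E\frac U{1+U}=mqg_2,\qquad \mathbb E\frac1{1+U}=(1-q)g_1+qg_2\le(2-q)g_2 .$$

So $\Gamma(0)\ge mg_2(cJq-2+q)\ge0$ by (ii).

For $h=J-m>0$, we use

$$\mathbb E\frac1{1+U}=\int_0^1(1-qt)^m\,dt\le\frac{1-e^{-qm}}{qm}.$$

Hence $q\,\Gamma(J-m)\ge qm+(c-1)qJ-(1+c)(1-e^{-qm})\ge0$ by (iii). ∎

*Proof of Theorem 1.* Take $c=\sqrt2$. Conditions (i) and (ii) become

$$\frac{\sqrt2}{J+1/\sqrt2}\le q\le\frac{\sqrt2}{J+(\sqrt2-1)/2},$$

which (3) satisfies for every $J\ge1$. We verify (iii) in three cases.

- For $J=1$, it is vacuous.
- For $J=2$, the left side is below $0.50$ and the right side exceeds $0.52$.
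- For $J\ge3$, maximizing over real $qm$ bounds the left side by $c-\log(1+c)<0.533$. The right side is at least $(c-1)c\cdot\frac{12}{13}>0.540$.

Let $S^*$ be an optimal $k$-set. Averaging Lemma 2 over $P$ gives $\hat\pi(S^*)\le\sqrt2\,\hat\pi(S)$. By Lemma 1 and the triangle inequality, $|\sqrt{\pi(A)}-\sqrt{\hat\pi(A)}|\le\sqrt{\mathcal E}$ for every set $A$. Therefore

$$\sqrt{\pi(S^*)}\le2^{1/4}\sqrt{\pi(S)}+(1+2^{1/4})\sqrt{\mathcal E}.$$

Dividing by $2^{1/4}\sqrt k$ proves the theorem. ∎

### Proof of Theorem 2

In each example, we choose the scores first and then solve the stationarity equations for the law. The chosen scores have ties, but the next lemma lets us break them in any direction.

**Lemma 3.** *Suppose $s$ minimizes the risk under some law. Every $s'$ near $s$ minimizes the risk under another law with the same basket sizes. This law tends to the original one as $s'\to s$.*

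*Proof.* Each basket's gradient has the form $\sum_{j\in P,\,l\in O}g_{jl}(e_l-e_j)$, where $g_{jl}>0$ is continuous in $s$. Fix a size $J$ that occurs. For a nonconstant vector $h$, the basket of its $J$ largest coordinates has a gradient whose inner product with $h$ is negative.

So the convex hull of the gradients of size-$J$ baskets contains a ball about $0$ in the sum-zero hyperplane. By continuity, one radius works for all $s'$ near $s$. Since $\nabla R(s')\to0$, mixing in a vanishing amount of a law on these baskets cancels it. ∎

**Dust.** By *dust of weight $L$* we mean $n$ extra items of weight $L/n$, which the law treats symmetrically. We let $n\to\infty$ before taking any other limit. Their click probabilities tend to zero, and their sampled weight tends to $qL$ in probability. Thus the expected wins of the other items converge.

Gradients sum to zero, so stationarity for the other items implies stationarity for the dust. In each construction, the basket masses solve a nonsingular limiting linear system and are strictly positive. A nearby exact solution therefore exists for every large finite $n$.

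*Proof of Theorem 2.* Rescale the loss so that $\omega_1$ has mass one. For large $J$, define

$$F(L)=J\int\frac q{1+qL}\,d\omega_J(q),\qquad f_J=F(2\sqrt J).$$

The function $F$ decreases, while $LF(L)$ increases.

Take an item $a$ and a class $B$, all of unit weight, together with dust of weight $L$. There are three types of basket: a large basket of unnormalized mass $1$, the basket $\{a\}$ of mass $y$, and a single dust item, of total mass $z$. We use two versions.

- **(I)** $B=\{b\}$ and $L=2\sqrt J$. The large basket is $b$ with $J-1$ dust items.
- **(II)** $|B|=J$ and $L=4\sqrt J$. The large basket is $B$.

In both versions, $\pi_a/\pi_b=y$ for $b\in B$. All quantities below are integrated against the relevant measure, $\omega_J$ or $\omega_1$.

In the large basket, let $u$ and $v$ be the integrals of $1-w_b$ and $w_a$. At rate $q$,

$$1-w_b=\frac{qL}{1+qL}+\frac q{(1+qL)(2+qL)}.$$

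Consequently,

$$\frac{2f_J}{\sqrt J}\le\frac{LF(L)}J\le u\le\frac{(L+1)F(L)}J=o(f_J).$$

In (I), we have $(1-1/J)f_J\le v\le f_J$. In (II), we have $v=F(L/2)/2=f_J/2$.

In the basket $\{a\}$, let $u_1$ and $v_1$ be the integrals of $1-w_a$ and $w_b$. Dominated convergence gives $u_1\to1$. In (I), $v_1\le1/L$. In (II), $v_1\le1/J$, because $q\,\mathbb E[1/(1+\mathrm{Bin}(J-1,q))]\le1/J$. So $v_1\le1/(2\sqrt J)$ in both versions. In a dust basket, $w_a$ and $w_b$ have a common integral $v_0>0$.

The stationarity equations are $yu_1=v+zv_0$ and $u=yv_1+zv_0$. Their unique solution satisfies

$$y=\frac{u+v}{u_1+v_1}=(1+o(1))v,\qquad zv_0=u-yv_1>0 .$$

Rank $b$ first in (I), and rank $a$ first in (II). This gives

$$\rho\le(1+o(1))\min\{1/f_J,\ f_J/2\}\le(1+o(1))/\sqrt2 .$$

For a schedule, $1/f_J=1/(Jq_J)+2/\sqrt J$. This proves the bound stated in the theorem and the necessity of $q_J=\Theta(1/J)$. In particular, the full loss has $\rho=0$. The full loss divided by $|P|$ has $f_J=1/(1+2\sqrt J)$, so again $\rho=0$.

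For sufficiency, suppose $0<\mu_-\le Jq_J\le\mu_+$ for all $J$. Conditions (i) and (ii) hold once $c\ge\max\{2\mu_+,2/\mu_-\}$. The left side of (iii) is at most

$$c(1-e^{-qJ})\le c\kappa\,qJ,\qquad \kappa=\frac{1-e^{-\mu_-}}{\mu_-}<1.$$

So one large $c$ satisfies all three conditions for every $J$, and Lemma 2 gives $\rho\ge1/c$.

Finally, consider $\min\{\tau|P|,|O|\}$ sampled negatives. Take $J+1$ items of equal weight, with $J\ge\tau$, and two baskets: $\{a\}$ and its complement. Their gradients in $s_a$ are $-\tau/(\tau+1)$ and $J/2$. Equal scores are therefore optimal when $\pi_b/\pi_a=2\tau/((\tau+1)J)$ for $b\ne a$. Rank such a $b$ first and let $J\to\infty$. ∎

### Proofs of Theorem 3 and Theorem 4

From now on, $|P|=J$ and $\mu=qJ$. Both proofs use the following comparison of two items.

**Lemma 4.** *Let $s$ be a minimizer, and let $a\ne b$ satisfy $\lambda_a\ge\lambda_b$. Raise $\lambda_b$ to $\lambda:=\lambda_a$. For a $(J-1)$-set $Q$ avoiding $a$ and $b$, let $Y_Q$ be the sampled weight outside $Q\cup\{a,b\}$. Define*

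$$D(Q)=1-(1-q)\,\mathbb E\frac{\lambda}{\lambda+Y_Q}+q\sum_{j\in Q}\mathbb E\frac{\lambda}{\lambda+\lambda_j+Y_Q}.$$

*Then $D(Q)>0$ and $\pi_b\min_QD(Q)\le\pi_a\max_QD(Q)$.*

*Proof.* After the change, $\hat\pi_a\le\pi_a$ and $\hat\pi_b\ge\pi_b$. So the quantity

$$(\mathbf 1\{a\in P\}-w_a)-(\mathbf 1\{b\in P\}-w_b)$$

has nonnegative mean. By symmetry, it vanishes when $P$ contains both items or neither. For $P=Q\cup\{a\}$, it is $1-w_a+w_b>0$, and conditioning on whether $b$ is sampled shows that this equals $D(Q)$. For $P=Q\cup\{b\}$, it equals $-D(Q)$. Hence

$$\Pr(b\in P,\,a\notin P)\min D\le\Pr(a\in P,\,b\notin P)\max D.$$

Adding $\Pr(a,b\in P)\min D\le\Pr(a,b\in P)\max D$ gives the claim. ∎

*Proof of Theorem 3.* **Upper bounds.** Let $x=\mathrm{Prec}_k$. We may assume $x<1/2$, and we set $\theta=x/(1-x)$. Obtain $T$ by deleting a uniformly random element of $P$. Then

$$\hat\pi_l=J\,\mathbb E\frac{\lambda_l\mathbf 1\{l\notin T\}}{\lambda(T^c)},\qquad \Pr(l\in T)=\frac{J-1}J\pi_l .$$

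Lower the weights in $S$ to their minimum, and rescale that minimum to $1$. Let $Z$ be the new total weight. By monotonicity and (2), we now have $\hat\pi(S)\le kx$, and $\hat\pi_b\ge\pi_b$ for every $b\notin S$.

All weights are at most $1$, so $Z-J+1\le\lambda(T^c)\le Z$. It follows that $x\ge J(1-x)/Z$, that is, $J/Z\le\theta<1$. It also follows that

$$\pi_b\le\frac{J-(J-1)\pi_b}{Z-J+1},$$

which rearranges to $\pi_b\le J/Z\le\theta$.

For $a\in S$ and $b\notin S$, we thus have $\pi_b-\pi_a\le\theta(1-\pi_a)$. Pairing $S^*\setminus S$ with $S\setminus S^*$ gives

$$\pi(S^*)-\pi(S)\le\theta\sum_{a\in S}(1-\pi_a)=kx.$$

This proves the factor $1/2$. For $k=1$, we have also shown that $\mathrm{OPT}_1\le\theta$.

Next, apply Lemma 4 with $a$ the top item and $\lambda=1$. Since $\hat\pi_a\le x$, the new total weight still satisfies $J/Z\le\theta$. Each denominator $1+\lambda_j+Y_Q$ lies in $[Z-J+1,Z]$. With $\eta=(J-1)/Z\le\theta$, we get $1+\eta\le D(Q)\le1/(1-\eta)$. Therefore

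$$\pi_b\le\frac{x}{1-\theta^2}=x+\frac{x^3}{1-2x}.$$

**Sharpness.** Take a class $A$ of $J$ unit-weight items, a unit-weight item $b$, and dust of weight $J(1-\theta)/\theta$. Use four types of basket:

1. $A$, with probability $\alpha$;
2. $b$ and $J-1$ dust items, with probability $\beta$;
3. $b$ and a uniform $(J-1)$-subset of $A$, with probability $\gamma$;
4. $J$ dust items, with probability $\delta$.

Let $J\to\infty$. The expected wins of a positive unit-weight item tend to $0$. Those of an unobserved one tend to $\theta/(1-\theta)$ in types 1 and 3, and to $\theta$ in types 2 and 4. A given $a\in A$ is unobserved in type 3 with probability $1/J$. The limiting equations are therefore

$$\alpha+\gamma=\theta(\beta+\delta),\qquad \beta+\gamma=\frac{\theta\alpha}{1-\theta}+\theta\delta,\qquad \alpha+\beta+\gamma+\delta=1.$$

They imply $\pi_a=\alpha+\gamma=x$.

If $\theta+\theta^2<1$, omit type 3. The unique solution has $\alpha=x$, $\pi_b=\beta=x/(1-\theta^2)$ and $\delta>0$.

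If $\theta+\theta^2>1$, omit type 4. The unique solution has $\alpha=1-\theta$, $\beta=1/(1+\theta)$ and $\gamma=\theta-\beta>0$, so $\pi_b=\theta$.

Both solutions persist for large finite $J$, and ranking $a$ first attains $\Psi(x)$ in the limit. The boundary case follows by continuity. Finally, $x/\Psi(x)\to1/2$ as $x\to1/2$. ∎

*Proof of Theorem 4.* Implicit constants depend only on $J$ and $q$.

**Upper bounds.** By pairing, it suffices to bound $\pi_b-\pi_a$ whenever $\lambda_a\ge\lambda_b$. Raise $\lambda_b$ as in Lemma 4, scale the largest weight to $1$, and let $Z$ be the total weight.

Some item $d\ne b$ has weight $1$, and it satisfies $\hat\pi_d\le\pi_d\le p$. When $d\notin P$, Jensen's inequality gives $w_d\ge\mu/(2+qZ)$. Thus $p\ge(1-p)\mu/(2+qZ)$, and

$$\nu:=q(Z-J-1)\ge\mu/p-O(1).$$

For $t\ge0$, put

$$u=1-e^{-t},\qquad y_j=q(1-e^{-t\lambda_j})\le qu,\qquad \Phi_Q(t)=\mathbb E\,e^{-tY_Q}.$$

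Concavity gives $y_j\ge q\lambda_ju$, so $\Phi_Q\le e^{-\nu u}$. Writing each reciprocal as a Laplace integral yields

$$D(Q)=1+\int_0^\infty\lambda e^{-\lambda t}\,\Phi_Q\Big(\mu-1-\sum_{j\in Q}y_j\Big)dt.$$

The product $\Phi_Q\prod_{j\in Q}(1-y_j)$ equals $\prod_{j\ne a,b}(1-y_j)$. Hence

$$D_0:=1+(\mu-1)\int_0^\infty\lambda e^{-\lambda t}\,\Phi_Q\prod_{j\in Q}(1-y_j)\,dt$$

does not depend on $Q$. Let $r_Q=\prod_{j\in Q}(1-y_j)-1+\sum_{j\in Q}y_j$. Bonferroni's inequalities give $0\le r_Q\le\binom{J-1}2q^2u^2$. Subtracting, we obtain

$$D(Q)-D_0=(\mu-2)I_1-(\mu-1)I_2, \tag{6}$$

where

$$I_1=\int_0^\infty\lambda e^{-\lambda t}\Phi_Q\sum_{j\in Q}y_j\,dt,\qquad I_2=\int_0^\infty\lambda e^{-\lambda t}\Phi_Q\,r_Q\,dt.$$

For $t\le1$ we have $\lambda e^{-\lambda t}\le e^{-t}$, and for $t>1$ we have $u>1/2$. So for $i=0,1,2$,

$$\int_0^\infty\lambda e^{-\lambda t}u^ie^{-\nu u}\,dt\le i!\,\nu^{-i-1}+e^{-\nu/2}.$$

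Consequently, $D_0=1+O(p)$ and

$$0\le I_1\le\frac{J-1}{J\mu}\,p^2+O(p^3),\qquad 0\le I_2\le\frac{(J-1)(J-2)}{J^2\mu}\,p^3+O(p^4). \tag{7}$$

Lemma 4 gives $\pi_b-\pi_a\le p\,(\max D-\min D)/\min D$. Together with (6) and (7), this proves both upper bounds.

**Lower bounds.** Take a unit-weight item $a$, a class $B$ of $J$ unit-weight items, and dust of weight $L$. Use three types of basket: $a$ with $J-1$ dust items (mass $1$), the set $B$ (mass $\beta$), and $J$ dust items (mass $\delta$).

Fix $b\in B$ and let $D_1=D(B\setminus\{b\})$. When $Q$ consists of dust, $D(Q)=D_0$ in the limit. The difference of the stationarity equations for $a$ and $b$ therefore reads $D_0=\beta D_1$. In particular, $\beta=1+O(1/L)$.

In its own basket, $a$ has $w_a=O(1/L)$. In the other two types, it has $w_a=J/L+O(L^{-2})$. Its equation thus determines $\delta=L/J+O(1)>0$. After normalization, $\pi_a$ and $\pi_b$ are both $J/L+O(L^{-2})$, and

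$$|\pi_b-\pi_a|=\pi_a\,|D_1-D_0|/D_1 .$$

Choose $L=J/p+C$, with a constant $C$ large enough that both probabilities are below $p$. For $Q=B\setminus\{b\}$, we have $\Phi_Q=e^{-qLt}$, $y_j=qu$ and $r_Q=\binom{J-1}2q^2u^2+O(u^3)$. Moreover,

$$\int_0^\infty e^{-t}e^{-qLt}u^i\,dt=\frac{i!}{(qL+1)\cdots(qL+i+1)} .$$

Since $qL=\mu/p+O(1)$, both upper bounds in (7) are attained up to their error terms. Rank first whichever of $a$ and $b$ has the smaller click probability. Equation (6) then gives both lower bounds, with $k=1$. ∎

## References

Darroch, J. N., and Ratcliff, D. 1972. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics* 43(5).

Duchi, J. C.; Mackey, L. W.; and Jordan, M. I. 2010. On the consistency of ranking algorithms. In *ICML*.

Feeney, P., and Hughes, M. C. 2023. SINCERE: Supervised information noise-contrastive estimation revisited. arXiv:2309.14277.

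Gao, W., and Zhou, Z.-H. 2011. On the consistency of multi-label learning. In *COLT*.

Gölz, P.; Haghtalab, N.; and Yang, K. 2025. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv preprint.

Gupta, N.; Khatri, D.; Rawat, A. S.; Bhojanapalli, S.; Jain, P.; and Dhillon, I. 2024. Dual-encoders for extreme multi-label classification. In *ICLR*.

Ma, Z., and Collins, M. 2018. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In *EMNLP*.

Menon, A. K.; Rawat, A. S.; Reddi, S.; and Kumar, S. 2019. Multilabel reductions: What is my loss optimising? In *NeurIPS*.

Nakada, R., and Cai, T. 2026. Shared representation learning for contrastive and ranking objectives: Population targets and minimax-optimal transfer. arXiv:2612.25860.

Procaccia, A. D., and Rosenschein, J. S. 2006. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*.

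Pu, Y.; Lian, D.; and Chen, E. 2026. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745.

Ravikumar, P.; Tewari, A.; and Yang, E. 2011. On NDCG consistency of listwise ranking methods. In *AISTATS*.

Rawat, A. S.; Menon, A. K.; Jitkrittum, W.; Jayasumana, S.; Yu, F. X.; Reddi, S.; and Kumar, S. 2021. Disentangling sampling and labeling bias for learning in large-output spaces. In *ICML*.

Struminsky, K.; Lacoste-Julien, S.; and Osokin, A. 2018. Quantifying learning guarantees for convex but inconsistent surrogates. In *NeurIPS*.

Wang, C.; Zhu, H.; Zhu, C.; Qin, C.; and Xiong, H. 2020. SetRank: A setwise Bayesian approach for collaborative ranking from implicit feedback. In *AAAI*.

Wu, C.; Wu, F.; and Huang, Y. 2022. Rethinking InfoNCE: How many negative samples do you need? In *IJCAI*.
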